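\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[top=2.25cm,bottom=2.75cm,left=2.75cm,right=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\step}[2]{\medskip\noindent\underline{Step #1:} #2\par\nopagebreak\smallskip}

\title{Density of D.C. Scalarizing Functionals for All Ordering Cones, and a Characterization of Hilbert Spaces}
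\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Banach spaces in which, for every closed, convex, pointed and solid cone, each Lipschitz scalarizing functional is a limit, uniformly on bounded sets, of scalarizing functionals that are differences of convex functions. For positively homogeneous functionals and differences of support functions, the form proposed by Bouza, Quintana and Tammer, these are exactly the finite dimensional spaces. If the convex parts need only be bounded on bounded sets, then $\ell_p(X)$ and $L_p(X)$, with $X\neq\{0\}$, have the property if and only if $p=2$ and $X$ is isomorphic to a Hilbert space. In a general space, this second property forces type $2-\epsilon$ and cotype $2+\epsilon$ for all small $\epsilon>0$. It does hold in an Orlicz space that is not isomorphic to a Hilbert space. The cones in the negative results are constructed for the purpose and are not required to be normal.
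\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 90C29, 90C26, 46B20, 46B40, 46C15}

\section{Introduction}

To scalarize a vector optimization problem is to compose its objective with a real functional that respects the ordering cone. Two axioms, monotonicity and order representability, single out the functionals that can serve this purpose, see \cite{Wie}. The standard examples, those of Gerstewitz \cite{GW}, Hiriart-Urruty \cite{HU} and Gra\~na Drummond and Svaiter \cite{DS}, are all sublinear.

Bouza, Quintana and Tammer \cite{BQT} raised the problem of generating all the functionals that satisfy the axioms. As a partial solution, they gave conditions on two sets $G$ and $H$ under which the difference $\sigma_G-\sigma_H$ of their support functions does so. Their reason for choosing this form was that quasidifferentiable functions form a very large class. This leads to our question: is the partial solution complete up to approximation, and if not, does it become so when we admit other differences of convex (d.c.) functions?

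Without an order, d.c.\ approximation is well understood. Cepedello Boiso \cite{Cep} proved that a Banach space is superreflexive if and only if every Lipschitz function on it is a limit, uniformly on bounded sets, of differences of convex functions that are bounded on bounded sets; see \cite{Raja} for a localized version. Monotone approximation is known on compact ordered spaces, see \cite{Min} and the references there. In a Hilbert space it is provided by the Moreau envelope (compare \cite{LL}), which commutes with translations and hence preserves monotonicity. The formulas of \cite{Cep} do not commute with translations. Since smooth approximation with the same Lipschitz constant extends from Hilbert spaces to all superreflexive spaces \cite{Joh}, one might expect monotone d.c.\ approximation to extend as well.

We show that it does not. As in Assumption 1 of \cite{BQT}, we admit every closed, convex and pointed cone with nonempty interior, and we ask for approximation of the Lipschitz scalarizing functionals of each such cone. The answers are the following.
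\begin{itemize}
\item For positively homogeneous functionals, the form $\sigma_G-\sigma_H$ suffices if and only if the space is finite dimensional (Theorem \ref{t-hom}).
\item With convex parts that are bounded on bounded sets, approximation is possible in $\ell_p(X)$ or $L_p(X)$, $X\neq\{0\}$, if and only if $p=2$ and $X$ is isomorphic to a Hilbert space. In any space, it forces every type $p<2$ and every cotype $q>2$. This is our main result (Theorem \ref{t-main}).
\item The last conclusion cannot be improved to isomorphism with a Hilbert space, since approximation is possible in an Orlicz space without cotype $2$ (Theorem \ref{t-orlicz}).
\end{itemize}
The negative results assert the existence of a bad cone. They make no claim about a cone given in advance, or about normal cones.

All spaces are real. We write $\langle\cdot,\cdot\rangle$ for the dual pairing, $\sigma_G(y):=\sup_{y^*\in G}\langle y^*,y\rangle$, $t^+:=\max\{t,0\}$ and $t^-:=(-t)^+$. The Bochner space on $[0,1]$ is $L_p(X)$, and $g_i$, $g_{t,i}$ denote independent standard Gaussian variables.

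Section \ref{s-prel} contains the definitions and the classical theorems that we use. In Section \ref{s-cones}, we construct ordering cones from certain finite families of operators. Section \ref{s-hom} applies the construction to positively homogeneous functionals, and Section \ref{s-main} to general ones. Section \ref{s-orlicz} treats the Orlicz space, and Section \ref{s-concl} collects conclusions and open questions.

\section{Preliminaries}\label{s-prel}

\begin{Assumption}
$Y\neq\{0\}$ is a Banach space. An ordering cone in $Y$ is a closed, convex and pointed cone $K$ with $\inte(K)\neq\emptyset$.
\end{Assumption}

This assumption is in force throughout the paper.

\begin{Definition}
A function $\Psi:Y\to\R$ is $K$-monotone if $\Psi(y)\leq\Psi(y+k)$ for all $y\in Y$ and $k\in K$, and strictly $K$-monotone if, in addition, the inequality is strict for $k\in\inte(K)$. It is a scalarizing functional if it is continuous and strictly $K$-monotone, $\Psi(0)=0$, and
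$$\{\Psi\leq0\}\subseteq-K,\qquad\{\Psi<0\}\subseteq-\inte(K).$$
\end{Definition}

These are the axioms used in \cite{BQT}, with the normalization $\Psi(0)=0$, which turns both inclusions into equalities. For $r\in\inte(K)$, the Gerstewitz functional
$$\Psi_r(y):=\min\{t\in\R: tr-y\in K\}$$
is a sublinear and Lipschitz scalarizing functional, see \cite{GW,BQT}.

We call $\Phi:Y\to\R$ a \emph{d.c.\ function} if $\Phi=\Theta_1-\Theta_2$, where $\Theta_1$ and $\Theta_2$ are convex and bounded on bounded sets. Such functions are quasidifferentiable at every point, and they form a vector lattice.

\begin{Definition}\label{d-classes}
For an ordering cone $K$, we consider four classes of scalarizing functionals:
\begin{itemize}
\item $\Omega_L(K)$, those that are Lipschitz;
\item $\Omega_L^h(K)$, those that are Lipschitz and positively homogeneous;
\item $\Omega_{DC}(K)$, those that are d.c.\ functions;
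\item $\Omega_{DC}^h(K)$, those of the form $\sigma_G-\sigma_H$, with $G,H\subseteq Y^*$ nonempty, convex and $w^*$-compact.
\end{itemize}
Closures are taken with respect to uniform convergence on bounded sets. We say that $Y$ has the density property if $\Omega_L(K)\subseteq\overline{\Omega_{DC}(K)}$ for every ordering cone $K$ in $Y$.
\end{Definition}

The class $\Omega_{QD}$ of \cite{BQT}, in which $G$ and $H$ must also be disjoint, is contained in $\Omega_{DC}^h(K)$. Our negative results therefore apply to it. The density property is unchanged by passing to an equivalent norm.

A Banach space $X$ has type $p\in[1,2]$ if $\|\sum g_ix_i\|_{L_2(X)}\leq C(\sum\|x_i\|^p)^{1/p}$ for some $C$ and all finite families in $X$. It has cotype $q\geq2$ if, in the same sense, $(\sum\|x_i\|^q)^{1/q}\leq C\|\sum g_ix_i\|_{L_2(X)}$. We say that $\ell_p$ is finitely representable in $X$ if $X$ contains a $(1+\epsilon)$-isomorphic copy of $\ell_p^n$ for all $n$ and $\epsilon>0$.

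\begin{Theorem}\label{t-classical}
Let $X$ be a Banach space, of infinite dimension in (i)--(iii).
\begin{enumerate}
\item (Dvoretzky, see \cite{MS}) $\ell_2$ is finitely representable in $X$.
\item (Mazur, see \cite{LT}) For each finite dimensional $F\subseteq X$ and $\epsilon>0$, there is a closed subspace $Z$ of finite codimension such that $\|x\|\leq(1+\epsilon)\|x+z\|$ for $x\in F$, $z\in Z$.
\item (Maurey and Pisier \cite{MP}, see also \cite{MS}) Let $p$ be the supremum of the types of $X$ and $q\leq\infty$ the infimum of its cotypes. Then $\ell_p$ and $\ell_q$ are finitely representable in $X$.
\item (Kwapie\'n \cite{Kw}) If $X$ has type $2$ and cotype $2$, it is isomorphic to a Hilbert space.
\item (Burkholder \cite{Bur}) There is a constant $C$ such that every real martingale $x_0,\dots,x_l$ satisfies $\E\big(\sum_k(x_{k+1}-x_k)^2\big)^{s/2}\leq C\,\E|x_l|^s$ for all $s\in[2,3]$.
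\end{enumerate}
\end{Theorem}

We call a finite dimensional normed space $E$ \emph{available in $Y$} if every closed subspace of finite codimension in $Y$ contains a $2$-isomorphic copy of $E$.

\begin{Lemma}\label{l-available}
\begin{enumerate}
\item If $1\leq p<\infty$ and $\ell_p$ is finitely representable in $Y$, all finite dimensional subspaces of $L_p$ are available in $Y$. In particular, Euclidean spaces are available whenever $\dim Y=\infty$.
\item If $Y=\ell_2(X)$ or $Y=L_2(X)$, all finite dimensional subspaces of $L_2(X)$ are available in $Y$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Put $X=\R$ in (i) and $p=2$ in (ii), and let $E\subseteq L_p(X)$ be finite dimensional. Approximation by simple functions embeds $E$ almost isometrically in some $\ell_p^k(X)$. Hence $Y$ contains a $2$-isomorphic copy of $\ell_p^n(E)$ for every $n$. Given a subspace $Z$ of codimension $d$, take $n>d\dim E$. The requirement that $(u_1x,\dots,u_nx)\in Z$ for all $x\in E$ consists of $d\dim E$ homogeneous linear equations for $u\in\R^n$. A solution with $\|u\|_p=1$ gives the desired copy.
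\end{proof}

\section{Ordering cones that obstruct d.c.\ separation}\label{s-cones}

A bounded convex function has almost the same mean on the even and on the odd levels of a long dyadic martingale. The use of even and odd levels against d.c.\ approximation goes back to \cite{Cep}. In a superreflexive space, a single bounded martingale gives no obstruction, because its consecutive levels are close. We will pass through many martingales in turn, and move from each one to the next along $-K$, so that a monotone functional cannot increase in between. The difficulty is to prevent the cone alone from leading from the initial points to the final ones. The next definition is designed for this.

For $1\leq k\leq m$, let $\cT_k$ be the set of vectors in $\R^m$ whose first $k$ coordinates are $\pm1$ and whose other coordinates vanish. A sequence $c_1,\dots,c_N$ is \emph{alternating} if $c_t\in\cT_{k_t}$ with $k_t\equiv t\pmod 2$ for all $t$. From now on, $\delta:=1/64$.

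\begin{Definition}\label{d-relay}
Let $E$ be a finite dimensional normed space, let $m$ be even and $N\geq2$. Consider linear maps $U_0,\dots,U_N:\ell_\infty^m\to E$ of norm at most $R$ with $U_0=U_N=0$, and put $D_t:=U_t-U_{t-1}$. We call them an $(m,N,R)$-relay in $E$ if
\begin{equation}\label{e-relay}
\Big\|\sum_{t=1}^ND_ta_t\Big\|+\frac1N\sum_{t=1}^N\|a_t-c_t\|_\infty\geq\delta
\end{equation}
for every alternating sequence $(c_t)$ and all $a_1,\dots,a_N\in\R^m$.
\end{Definition}

Summation by parts gives
\begin{equation}\label{e-parts}
\sum_{t=1}^ND_ta_t=\sum_{t=1}^{N-1}U_t(a_t-a_{t+1}).
\end{equation}

\begin{Lemma}\label{l-simple}
Inequality \eqref{e-relay} holds if, for all $b_1,\dots,b_{N-1}\in\R^m$,
\begin{equation}\label{e-simple}
\Big\|\sum_{t=1}^{N-1}U_tb_t\Big\|\geq\frac1N\sum_{t=1}^{N-1}\|b_t\|_\infty.
\end{equation}
\end{Lemma}
\begin{proof}
Since $k_t\neq k_{t+1}$, we have $\|c_t-c_{t+1}\|_\infty\geq1$. By \eqref{e-parts}, \eqref{e-simple} and the triangle inequality, twice the left hand side of \eqref{e-relay} is at least $(N-1)/N\geq1/2$.
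\end{proof}

\begin{Lemma}\label{l-block}
Given an $(m,N,R)$-relay in $E$, there are a Euclidean space $\cH$, nonempty finite sets $S,T\subseteq\{w\in\cH:\|w\|\leq\sqrt2\}$ and a finite set $V\subseteq E\times\cH$ with the following properties.
\begin{enumerate}
\item For all $x\in S$ and $y\in T\cup\{0\}$, there is a functional $(\xi,\eta)\in E^*\times\cH$, nonpositive on $V$, such that $\|\xi\|+\|\eta\|\leq7$ and $\langle\eta,y-x\rangle\geq\delta$.
\item Some linear functional is negative at every point of $V$.
\item Let $\Theta_1,\Theta_2$ be convex on $E\times\cH$, with $|\Theta_j(e,w)|\leq A$ whenever $\|e\|\leq R$ and $\|w\|\leq\sqrt2$. If $\Phi=\Theta_1-\Theta_2$ satisfies $\Phi(z+v)\leq\Phi(z)$ for all $z$ and all $v\in V$, then
$$\min_{y\in T}\Phi(0,y)\leq\max_{x\in S}\Phi(0,x)+\frac{4AN}m.$$
\end{enumerate}
\end{Lemma}
\begin{proof}
Give $\Gamma:=\{\pm1\}^m\times\{1,\dots,m/2\}$ any abelian group structure, written additively. For $\gamma=(\varepsilon,l)\in\Gamma$, let $\mathbf c_t(\gamma)\in\cT_k$ consist of the first $k$ signs of $\varepsilon$, where $k=2l$ for even $t$ and $k=2l-1$ for odd $t$. Let $\cH$ have the orthonormal basis $e_{t,\gamma},e'_{t,\gamma},f_t$, with $1\leq t\leq N$ and $\gamma\in\Gamma$. For $\alpha,\beta\in\Gamma^N$ and $0\leq t\leq N$, put
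$$w_t:=\frac1{\sqrt N}\Big(\sum_{s\leq t}(e'_{s,\beta_s}+f_s)+\sum_{s>t}e_{s,\alpha_s}\Big).$$
Then $\|w_t\|\leq\sqrt2$. Let $S$ be the set of all $w_0$, which depend only on $\alpha$, and let $T$ be the set of all $w_N$, which depend only on $\beta$. Let $V$ consist of the vectors
$$v(t,\gamma,\gamma'):=\Big(D_t\mathbf c_t(\gamma'-\gamma),\ \frac{e'_{t,\gamma'}+f_t-e_{t,\gamma}}{\sqrt N}\Big),\qquad 1\leq t\leq N,\quad\gamma,\gamma'\in\Gamma.$$

(i) Let $x=w_0$ and $y=w_N$ correspond to $\alpha$ and $\beta$. The sequence $c_t:=\mathbf c_t(\beta_t-\alpha_t)$ is alternating. By \eqref{e-relay}, the seminorm
$$e\mapsto\inf_{b_1,\dots,b_N}\Big\{\Big\|e-\sum_tD_tb_t\Big\|+\frac1N\sum_t\|b_t\|_\infty\Big\}$$
is at least $\delta$ at $\sum_tD_tc_t$. The Hahn--Banach theorem gives $\xi\in E^*$ such that, with $\theta_t:=\langle\xi,D_tc_t\rangle$,
$$\|\xi\|\leq1,\qquad|\langle\xi,D_tb\rangle|\leq\frac{\|b\|_\infty}N\ \text{ for all }t,b,\qquad\sum_t\theta_t\leq-\delta.$$
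Define
$$\eta:=\frac1{\sqrt N}\sum_t\big(2e'_{t,\beta_t}-2e_{t,\alpha_t}-(4+N\theta_t)f_t\big).$$
Then $\|\eta\|^2\leq33$ and $\langle\eta,y-x\rangle=-\sum_t\theta_t\geq\delta$. The value of $(\xi,\eta)$ at $v(t,\alpha_t,\beta_t)$ is $0$. At any other $v(t,\gamma,\gamma')$, it is at most $\frac1N+\frac1N(2-4-N\theta_t)\leq0$.

For $y=0$, take instead $\xi=0$ and $\eta=-x-N^{-1/2}\sum_tf_t$. This functional is nonpositive on $V$, and $\langle\eta,-x\rangle=1$.

(ii) Take $(0,-\sum_tf_t)$.

(iii) Choose $\alpha,\beta$ independently and uniformly, and put again $c_t:=\mathbf c_t(\beta_t-\alpha_t)$. Since $(U_tc_t,w_t)-(U_{t-1}c_t,w_{t-1})\in V$, we have
\begin{equation}\label{e-down}
\Phi(U_tc_t,w_t)\leq\Phi(U_{t-1}c_t,w_{t-1}),\qquad1\leq t\leq N.
\end{equation}
Now let $1\leq t<N$. The vector $w_t$ involves neither $\alpha_t$ nor $\beta_{t+1}$, so it is independent of $c_t$ and of $c_{t+1}$. Fix a value $w$ of $w_t$ and $j\in\{1,2\}$, and let $\mu_k$ be the mean of $\Theta_j(U_tc,w)$ over $c\in\cT_k$. Convexity gives $-A\leq\mu_1\leq\dots\leq\mu_m\leq A$. Therefore, the mean over the even levels minus the mean over the odd levels is
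$$\frac2m\sum_{l=1}^{m/2}(\mu_{2l}-\mu_{2l-1})\in\Big[0,\frac{4A}m\Big].$$
As this holds for both values of $j$, we obtain
\begin{equation}\label{e-cheap}
\E\,\Phi(U_tc_{t+1},w_t)\leq\E\,\Phi(U_tc_t,w_t)+\frac{4A}m.
\end{equation}
Using \eqref{e-down} and \eqref{e-cheap} in turn yields $\E\,\Phi(0,w_N)\leq\E\,\Phi(0,w_0)+4AN/m$.
\end{proof}

We now combine a sequence of relays into a single cone.

\begin{Theorem}\label{t-cone}
Let $\dim Y=\infty$. Suppose that, for each $n\geq1$, there is an $(m_n,N_n,R_n)$-relay in a space $E_n$ that is available in $Y$. Then there are an ordering cone $K$, nonempty bounded sets $S,T\subseteq Y$ and $\Psi\in\Omega_L^h(K)$ such that
\begin{equation}\label{e-gap}
\sup_S\Psi<\inf_T\Psi,
\end{equation}
whereas every $K$-monotone d.c.\ function $\Phi=\Theta_1-\Theta_2$ satisfies, for all $n$,
\begin{equation}\label{e-nogap}
\inf_T\Phi-\sup_S\Phi\leq\frac{4N_n}{m_n}\ \sup_{\|y\|\leq93+2R_n}\max\{|\Theta_1(y)|,|\Theta_2(y)|\}.
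\end{equation}
\end{Theorem}
\begin{proof}
Let $\cH_n,S_n,T_n,V_n$ be given by Lemma \ref{l-block}.

\step1{Definition of the cone.}
Fix a unit vector $r\in Y$. Using Lemma \ref{l-available} and Theorem \ref{t-classical}\,(ii), with constants $1+\epsilon$ whose product is at most $2$, we choose successively copies of $E_1,\cH_1,E_2,\cH_2,\dots$ in $Y$. Preceded by $\R r$, they form a Schauder decomposition of their closed span $Y_0$, with partial sum projections of norm at most $2$. We identify each space with its copy, scaled so that the norm of $Y$ lies between the original norm and twice that norm.

Each coordinate projection has norm at most $4$. Hence each functional in Lemma \ref{l-block}\,(i) extends to an element of $Y^*$ of norm at most $28$ that vanishes on all summands other than $E_n$ and $\cH_n$. Similarly, there is $r^*\in Y^*$ of norm at most $2$, with $\langle r^*,r\rangle=1$, that vanishes on all $E_n$ and $\cH_n$. With $V:=\bigcup_nV_n$, define
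\begin{align*}
B&:=\{y^*\in Y^*:\|y^*\|\leq30,\ \langle y^*,r\rangle=1,\ y^*\leq0\text{ on }V\},\\
K&:=\{y\in Y:\langle y^*,y\rangle\geq0\text{ for all }y^*\in B\}.
\end{align*}
Then $r^*\in B$, the cone $K$ is closed and convex, $r\in\inte(K)$, $V\subseteq-K$ and $\Psi_r=\sigma_B$.

To prove pointedness, let $y\in K\cap(-K)$, so that $B$ annihilates $y$. If $z^*$ vanishes at $r$ and is nonpositive on $V$, then $r^*+sz^*\in B$ for small $s>0$, and thus $\langle z^*,y\rangle=0$. Taking $z^*$ in the annihilator of $Y_0$ gives $y\in Y_0$. By Lemma \ref{l-block}\,(ii), the functionals on $E_n\oplus\cH_n$ that are negative on $V_n$ form a nonempty open set. Their extensions show that the component of $y$ in $E_n\oplus\cH_n$ is zero for every $n$. Finally $\langle r^*,y\rangle=0$, so $y=0$.

\step2{Definition of the sets.}
Put $S:=90r+\bigcup_nS_n$ and $T:=90r+\bigcup_nT_n$. Lemma \ref{l-block}\,(iii), applied to $\Phi(90r+\cdot)$ on $E_n\oplus\cH_n$, gives \eqref{e-nogap}. The points of $S_n\cup T_n$ have norm at most $3$ in $Y$. Consequently, $S\cup T\subseteq K$ and $0\leq\Psi_r\leq180$ on $S\cup T$. Moreover,
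\begin{equation}\label{e-far}
\Psi_r(y-x)\geq\delta\qquad\text{for all }x\in S,\ y\in T.
\end{equation}
Indeed, let $x-90r\in S_n$ and $y-90r\in T_{n'}$. Apply Lemma \ref{l-block}\,(i) to these two points if $n=n'$, and to $x-90r$ and $0$ otherwise. Adding $r^*$ to the extended functional gives $y^*\in B$ with $\langle y^*,y-x\rangle\geq\delta$.

\step3{Definition of the functional.}
Let $\gamma:=\delta/360$ and
$$\psi(y):=\inf\Big\{\lambda+\frac4\delta\,\Psi_r(y-\lambda x)^+:\lambda\geq0,\ x\in S\Big\}.$$
This function is nonnegative, Lipschitz, positively homogeneous and $K$-monotone, and $\psi\leq1$ on $S$. Let $y\in T$, $x\in S$ and $0\leq\lambda\leq1+\gamma$. Since $x\in K$, \eqref{e-far} gives
$$\Psi_r(y-\lambda x)\geq\Psi_r(y-x-\gamma x)\geq\delta-180\gamma=\delta/2.$$
It follows that $\psi\geq1+\gamma$ on $T$. The functional $\Psi:=\psi+\frac\gamma{360}\Psi_r$ is strictly $K$-monotone and is bounded below by $\frac\gamma{360}\Psi_r$, so $\Psi\in\Omega_L^h(K)$. We have $\Psi\leq1+\gamma/2$ on $S$ and $\Psi\geq1+\gamma$ on $T$, which proves \eqref{e-gap}.
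\end{proof}

The strict inequality \eqref{e-gap} persists under small uniform perturbations on $S\cup T$. Hence $\Psi$ is not in the closure of any class of $K$-monotone d.c.\ functions for each of which the right hand side of \eqref{e-nogap} tends to zero.

\section{Positively homogeneous scalarizing functionals}\label{s-hom}

We first answer the question for the form considered in \cite{BQT}. The positive part uses the familiar representation of a positively homogeneous function by its sublinear majorants, see \cite{Gor}.

\begin{Theorem}\label{t-hom}
We have $\Omega_L^h(K)\subseteq\overline{\Omega_{DC}^h(K)}$ for every ordering cone $K$ in $Y$ if and only if $\dim Y<\infty$.

More precisely, if $\dim Y=\infty$,there are an ordering cone $K$ and $\Psi\in\Omega_L^h(K)$ that is not a limit of $K$-monotone d.c.\ functions whose convex parts are $o(\|y\|^2)$ as $\|y\|\to\infty$.
\end{Theorem}
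\begin{proof}
Let $\dim Y=\infty$. For even $m$, take $N=2$ and let $U_1:\ell_\infty^m\to\ell_2^m$ be the identity. By Lemma \ref{l-simple}, this is an $(m,2,\sqrt m)$-relay, and $\ell_2^m$ is available in $Y$. Apply Theorem \ref{t-cone} with $m_n=2n$. For convex parts that are $o(\|y\|^2)$, and in particular for support functions, the right hand side of \eqref{e-nogap} tends to zero.

Now let $\dim Y<\infty$, $\Psi\in\Omega_L^h(K)$ and $r\in\inte(K)$. Since $z+\Psi_r(y-z)^+r-y\in K$, there is $L$ such that $\Psi(y)\leq\Psi(z)+L\Psi_r(y-z)^+$ for all $y,z$. Hence
$$\Theta_z(y):=\inf_{t\geq0}\{t\Psi(z)+L\Psi_r(y-tz)^+\}$$
is a sublinear and $K$-monotone majorant of $\Psi$. Taking $t=1$ shows that $\Theta_z(y)\leq\Psi(y)+C\|y-z\|$, with $C$ independent of $y$ and $z$. Let $Z$ be a finite $\epsilon$-net of the unit ball, and put
$$\Phi:=\epsilon\Psi_r+\min_{z\in Z}\Theta_z=\Big(\epsilon\Psi_r+\sum_{z\in Z}\Theta_z\Big)-\max_{z\in Z}\sum_{z'\in Z\setminus\{z\}}\Theta_{z'}.$$
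This is a strictly $K$-monotone difference of sublinear functions, and $\Phi\geq\Psi+\epsilon\Psi_r$. Therefore $\Phi\in\Omega_{DC}^h(K)$. On the unit ball, $|\Phi-\Psi|=O(\epsilon)$.
\end{proof}

\begin{Remark}\label{r-normal}
The cone obtained here is not normal. Take $v_1,v_2\in V_n$ with first components $c_1\in\cT_{m-1}$ and $-c_2$, where $c_2\in\cT_m$ extends $c_1$. Then $-v_1,-v_2\in K$ and $\|v_1+v_2\|$ stays bounded, while $\|v_1\|\to\infty$ as $n\to\infty$.
\end{Remark}

\section{The density property and Hilbert spaces}\label{s-main}

In view of Theorem \ref{t-hom}, we now allow the convex parts to grow at any rate. We begin by showing that the representability axiom causes no additional difficulty.

\begin{Lemma}\label{l-reduce}
Let $K$ be an ordering cone. Suppose that every bounded, Lipschitz and $K$-monotone function on $Y$ is a uniform limit of $K$-monotone d.c.\ functions. Then $\Omega_L(K)\subseteq\overline{\Omega_{DC}(K)}$.
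\end{Lemma}
\begin{proof}
Let $\Psi\in\Omega_L(K)$, and let $A>0$ bound $|\Psi|$ on a given ball. Put $f:=\max\{-A,\min\{\Psi,A\}\}$ and choose a $K$-monotone d.c.\ function $g$ with $|g-f|\leq\epsilon$. For $r\in\inte(K)$, the function
$$\Phi:=(g-\epsilon)^+-(g+\epsilon)^-+\epsilon\Psi_r$$
is d.c.\ and strictly $K$-monotone. It satisfies $\Phi\leq\epsilon\Psi_r$ on $-K$ and $\Phi\geq\epsilon\Psi_r$ outside $-\inte(K)$. Thus $\Phi\in\Omega_{DC}(K)$, and $|\Phi-\Psi|\leq2\epsilon+\epsilon|\Psi_r|$ on the ball.
\end{proof}

\begin{Proposition}\label{p-hilbert}
Hilbert spaces have the density property.
\end{Proposition}
\begin{proof}
This is the classical Moreau envelope argument. If $f$ is bounded, $L$-Lipschitz and $K$-monotone, then $g(y):=\inf_z\{f(y-z)+n\|z\|^2\}$ is $K$-monotone and $f-L^2/(4n)\leq g\leq f$. Furthermore,
$$n\|y\|^2-g(y)=\sup_z\{2n\langle y,z\rangle-n\|z\|^2-f(z)\}$$
is convex. Apply Lemma \ref{l-reduce}.
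\end{proof}

The convex parts obtained in this way are $O(\|y\|^2)$, so the growth condition in Theorem \ref{t-hom} is sharp.

To disprove the density property, we need relays for which $R$ is bounded and $N/m$ is arbitrarily small. We will use that Gaussian variables embed $\ell_2$ isometrically in $L_p$. Hence finite $\ell_p$-sums of Euclidean spaces are isometric to subspaces of $L_p$.

\begin{Lemma}\label{l-small-p}
Let $1\leq p<2$. There are $(m,N,1)$-relays in subspaces of $L_p$ with $N/m$ arbitrarily small.
\end{Lemma}
\begin{proof}
Let $m$ be the largest even integer not exceeding $N^{2/p}$, and $E:=\ell_p^N(\ell_2^m)$. For $1\leq t<N$, let $U_tb$ be $N^{-1/p}b$, placed in the $t$-th summand. Then $\|U_t\|\leq1$, and
$$\Big\|\sum_tU_tb_t\Big\|=\Big(\frac1N\sum_t\|b_t\|_2^p\Big)^{1/p}\geq\frac1N\sum_t\|b_t\|_\infty.$$
Lemma \ref{l-simple} applies, and $N/m\to0$ as $N\to\infty$.
\end{proof}

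\begin{Lemma}\label{l-kwapien}
Suppose that $X$ is not isomorphic to a Hilbert space. There are $(m,N,1)$-relays in subspaces of $L_2(X)$ with $N/m$ arbitrarily small.
\end{Lemma}
\begin{proof}
By Theorem \ref{t-classical}\,(iv), $X$ fails type $2$ or cotype $2$. The failure is witnessed by unit vectors. Indeed, after a perturbation and a rescaling, each $\|x_i\|^2$ is a positive integer $n_i$. Replacing $x_i$ by $n_i$ copies of $x_i/\sqrt{n_i}$ changes neither $\sum\|x_i\|^2$ nor the law of the Gaussian sum. Fix an even integer $D\geq2$. In both cases below we verify \eqref{e-simple} with $m=D^2N$.

\medskip\noindent\underline{Case 1:} $X$ fails type $2$.

Take unit vectors $x_1,\dots,x_N$ with $\|\sum g_tx_t\|_{L_2(X)}\geq D\sqrt N=\sqrt m$. Necessarily $N\geq2$. Let $\tau$ be uniform modulo $N$ and independent of the Gaussian variables. For $1\leq t<N$, put
$$U_tb:=m^{-1/2}\Big(\sum_{i=1}^mb_ig_{t,i}\Big)x_{t+\tau},$$
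with indices modulo $N$. Then $\|U_t\|\leq1$. The seminorm $\nu(s):=\|\sum_ts_tg_tx_{t+\tau}\|_{L_2(X)}$ on $\R^N$ is invariant under cyclic shifts. Averaging over the shifts gives $\nu(s)\geq\frac{\sqrt m}N\sum_ts_t$. Since
$$\Big\|\sum_tU_tb_t\Big\|=m^{-1/2}\,\nu(\|b_1\|_2,\dots,\|b_{N-1}\|_2,0),$$
we get \eqref{e-simple}.

\medskip\noindent\underline{Case 2:} $X$ fails cotype $2$.

Take unit vectors $x_1,\dots,x_m$ with $\|\sum g_ix_i\|_{L_2(X)}\leq\sqrt m/D$. After repeating each vector $2D^2$ times, $m$ is even and $N:=m/D^2\geq2$ is an integer. Invariance under changes of signs gives
$$\|b\|_\infty\leq\Big\|\sum_ib_ig_ix_i\Big\|_{L_2(X)}\leq\sqrt N\,\|b\|_\infty.$$
For $1\leq t<N$, let $U_tb$ be $N^{-1/2}\sum_ib_ig_ix_i$, placed in the $t$-th summand of $\ell_2^N(L_2(X))$, which is isometric to $L_2(X)$. Then $\|U_t\|\leq1$ and $\|\sum_tU_tb_t\|^2\geq\frac1N\sum_t\|b_t\|_\infty^2$, which implies \eqref{e-simple}.
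\end{proof}

For $L_q$ with $q>2$, we need the full generality of Definition \ref{d-relay}. The relay will have two components. A Euclidean one is large unless the levels $k_t$ move at bounded speed on most time scales. The other one counts the meetings of the levels with a random process. It is large when the speed is bounded, because every time scale then contributes meetings.

\begin{Lemma}\label{l-large-q}
Let $2<q<\infty$. There are $(m,N,2)$-relays in subspaces of $L_q$ with $N/m$ arbitrarily small.
\end{Lemma}
\begin{proof}
Fix an integer $\lambda\geq1$. We put $N:=2^h$ and $m:=\lambda N$, and show that the construction below works for all large $h\geq4$.

\step1{Definition of the operators.}
We use the dyadic subintervals $W$ of $\{1,\dots,N\}$, of lengths $1,2,\dots,N$. For $s\neq t$, let $d(s,t)$ be half the length of the smallest one containing both points. Given $s$ and $0\leq j<h$, exactly $2^j$ points $t$ satisfy $d(s,t)=2^j$. Hence $\sum_{t\neq s}1/d(s,t)=h$, and
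$$\pi(s,t):=\frac1{Nh\,d(s,t)}$$
is a probability on ordered pairs of distinct points, with uniform marginals.

Let $\zeta_W$ be independent random variables, uniform on $\{1,\dots,8\lambda|W|\}$, and define $Z_t\in\{1,\dots,m\}$ by
$$Z_t\equiv\sum_{W\ni t}\zeta_W\pmod m.$$
Write $b(i)$ for the coordinates of $b\in\R^m$ and $(f_t)$ for the standard basis of $\ell_2^N$. Put $U'_0=U'_N=0$ and
$$U'_tb:=b(Z_t)f_t\in L_q(\Prob;\ell_2^N),\qquad1\leq t<N.$$
Clearly $\|U'_t\|\leq1$.

For $|W|\geq2$, let $\chi_W$ equal $1$ on the left half of $W$, $-1$ on the right half, and $0$ elsewhere. In the Euclidean sum of copies of $\ell_2^m$ indexed by these intervals, put
$$U''_tb:=\frac1{\sqrt{hm}}\Big(\frac1{|W|}\sum_{s\leq t}\chi_W(s)\,b\Big)_W.$$
Then $U''_0=U''_N=0$. At most $h$ components of $U''_tb$ are nonzero, so $\|U''_t\|\leq1$. Let $U_t:=(U'_t,U''_t)$, with values in the $\ell_q$-sum of the two spaces. That sum is isometric to a finite dimensional subspace of $L_q$, and $\|U_t\|\leq2$.

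Suppose that \eqref{e-relay} fails for some $(a_t)$ and some alternating $(c_t)$ with levels $k_t$. Call $t$ good if $\|a_t-c_t\|_\infty\leq1/4$. At most $4\delta N=N/16$ indices are not good. Let $I$ be the set of $t<N$ such that $t$ and $t+1$ are good. Its complement has at most $N/8+1\leq3N/16$ elements.

For $t\in I$, put $i_t:=k_t+1$ if $k_{t+1}>k_t$, and $i_t:=k_t$ otherwise. Exactly one of $c_t(i_t)$ and $c_{t+1}(i_t)$ vanishes, so $|a_t(i_t)-a_{t+1}(i_t)|\geq1/2$. Let
$$\Lambda:=\#\{t\in I:Z_t=i_t\}.$$
By \eqref{e-parts}, the first component of $\sum_tD_ta_t$ has pointwise norm at least $\sqrt\Lambda/2$. Therefore
\begin{equation}\label{e-moment}
\E\Lambda^{q/2}\leq(2\delta)^q\leq1.
\end{equation}

\step2{The levels move at bounded speed.}
Put $\hat a_W:=|W|^{-1}\sum_t\chi_W(t)a_t$. The second component of $\sum_tD_ta_t$ gives $\sum_W\|\hat a_W\|_2^2\leq\delta^2hm$. For each dyadic interval $W'$, Parseval's identity for the Haar system reads
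$$\sum_{s,t\in W'}\|a_s-a_t\|_2^2=2|W'|\sum_{W\subseteq W'}|W|\,\|\hat a_W\|_2^2.$$
We multiply by $4/|W'|^2$ and sum over $W'$. Since $\sum_{W'\supseteq W}|W|/|W'|\leq2$, we obtain
$$\sum_{s\neq t}\pi(s,t)\frac{\|a_s-a_t\|_2^2}{d(s,t)}\leq\frac{16}{Nh}\sum_W\|\hat a_W\|_2^2\leq16\lambda\delta^2.$$
If $s$ and $t$ are good, then $\|a_s-a_t\|_2^2\geq|k_s-k_t|/4$. Thus the pairs of good indices with $|k_s-k_t|>\lambda d(s,t)$ have $\pi$-measure at most $64\delta^2=1/64$. As $|i_s-i_t|\leq|k_s-k_t|+1$, the set
$$P:=\{(s,t)\in I^2:s\neq t,\ |i_s-i_t|\leq2\lambda d(s,t)\}$$
satisfies $\pi(P)\geq1-\frac38-\frac1{64}\geq\frac12$.

\step3{A lower bound for $\E\Lambda^2$.}
Let $(s,t)\in P$ and $n:=8\lambda d(s,t)$, so that $|i_s-i_t|\leq n/4$. Modulo $m$, we have $Z_s-Z_t\equiv\zeta-\zeta'+\Xi$. Here $\zeta$ and $\zeta'$ are uniform on $\{1,\dots,n\}$ and belong to the two intervals of length $d(s,t)$, while $\Xi$ collects the shorter intervals. The three variables are independent, and $\Xi$ is centered with variance at most $\frac{n^2}6\sum_{j\geq1}4^{-j}=n^2/18$. In particular, $\E|\Xi|\leq n/4$. For every integer $j$, we have $\Prob(\zeta-\zeta'=j)\geq(n-|j|)/n^2$. Hence
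$$\Prob(Z_s-Z_t\equiv i_s-i_t)\geq\frac{n-|i_s-i_t|-\E|\Xi|}{n^2}\geq\frac1{2n}.$$
The variable attached to the whole interval is uniform modulo $m$ and does not enter $Z_s-Z_t$. It follows that $\Prob(Z_s=i_s,\,Z_t=i_t)\geq1/(2nm)$. Summing over $P$, we get
\begin{equation}\label{e-second}
\E\Lambda^2\geq\frac{Nh}{16\lambda m}\,\pi(P)\geq\frac h{32\lambda^2}.
\end{equation}

\step4{An upper bound for $\E\Lambda^3$, and the contradiction.}
Let $s,s'\in I$, possibly equal, and $t\in I\setminus\{s,s'\}$. Put $d:=\min\{d(s,t),d(s',t)\}$. The dyadic interval $W\ni t$ of length $d$ contains neither $s$ nor $s'$. Conditioning on all the variables except $\zeta_W$, and using $m\geq2d$, we find
$$\Prob(Z_t=i_t\mid Z_s,Z_{s'})\leq\frac1{8\lambda d}+\frac1m\leq\frac1d\leq\frac1{d(s,t)}+\frac1{d(s',t)}.$$
Thus $\E(\Lambda\mid Z_s,Z_{s'})\leq2+2h$, which gives $\E\Lambda^3\leq(2+2h)\E\Lambda^2$. With $A:=4+4h$, it follows that $\E(\Lambda^21_{\{\Lambda\leq A\}})\geq\frac12\E\Lambda^2$. Let $\beta:=\min\{q/2,2\}>1$. Since $\Lambda$ is integer valued, \eqref{e-second} yields
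$$\E\Lambda^{q/2}\geq\E\Lambda^\beta\geq A^{\beta-2}\,\E(\Lambda^21_{\{\Lambda\leq A\}})\geq\frac{h(4+4h)^{\beta-2}}{64\lambda^2}.$$
This contradicts \eqref{e-moment} once $h$ is large in terms of $\lambda$ and $q$.
\end{proof}

We are ready for the main theorem.

\begin{Theorem}\label{t-main}
\begin{enumerate}
\item Suppose that $\ell_p$ is finitely representable in $Y$ for some $p\in[1,\infty]\setminus\{2\}$, or that $Y$ is $\ell_2(X)$ or $L_2(X)$ with $X$ not isomorphic to a Hilbert space. Then there are an ordering cone $K$, bounded sets $S,T\subseteq Y$ and $\Psi\in\Omega_L^h(K)$ such that $\sup_S\Psi<\inf_T\Psi$, while
$$\inf_T\Phi\leq\sup_S\Phi$$
for every $K$-monotone d.c.\ function $\Phi$.
\item A space with the density property has type $p$ for every $p\in[1,2)$ and cotype $q$ for every $q>2$.
\item Let $X\neq\{0\}$ be a Banach space and $1\leq p\leq\infty$. Then $\ell_p(X)$ has the density property if and only if $p=2$ and $X$ is isomorphic to a Hilbert space. The same holds for $L_p(X)$.
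\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Since $\ell_1^n$ embeds isometrically in $\ell_\infty^{2^n}$, the case $p=\infty$ reduces to $p=1$. Lemmas \ref{l-small-p}--\ref{l-large-q} and Lemma \ref{l-available} provide $(m_n,N_n,2)$-relays in spaces available in $Y$, with $N_n/m_n\to0$. Apply Theorem \ref{t-cone}. The convex parts of $\Phi$ are bounded on the ball of radius $97$, so the right hand side of \eqref{e-nogap} tends to zero.

(ii) This is clear in finite dimension. Otherwise, it follows from (i) and Theorem \ref{t-classical}\,(iii).

(iii) Both spaces contain $\ell_p$ isometrically, so (i) gives necessity. Sufficiency is Proposition \ref{p-hilbert}.
\end{proof}

\begin{Remark}
Let $Y=L_p$ with $1<p<\infty$ and $p\neq2$. By \cite{Cep}, the functional $\Psi$ in (i) is a limit of d.c.\ functions. So $S$ and $T$ are strictly separated by a d.c.\ function, and also by a $K$-monotone Lipschitz function. No function that is larger on $T$ than on $S$ by a positive margin can be both d.c.\ and $K$-monotone.
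\end{Remark}

\section{A non-Hilbertian space with the density property}\label{s-orlicz}

It remains to see whether $\ell_2(X)$ can be replaced by $X$ in Theorem \ref{t-main}\,(iii). We show that it cannot. For $t\geq0$, define
$$\omega(t):=\int_0^1\min\{t,1\}^\theta\,d\theta,\qquad M(\pm t):=\int_0^t(t-s)\,\omega(s)\,ds.$$
The function $\omega$ is continuous, nondecreasing and concave, with $\omega(0)=0$ and $\min\{t,1\}\leq\omega(t)\leq1$. It equals $(1-t)/\log(1/t)$ on $(0,1)$. A change of variables shows that $\omega(t)\leq a\,\omega(t^a)$ for $a\geq1$. For $t\geq0$ and $0\leq\lambda\leq1$, concavity and monotonicity give
\begin{equation}\label{e-M}
M'(t)\geq\tfrac12t\omega(t),\quad\tfrac16t^2\omega(t)\leq M(t)\leq\tfrac12t^2\omega(t),\quad\lambda^3M(t)\leq M(\lambda t)\leq\lambda^2M(t).
\end{equation}
Distinguishing whether $|b|\leq t^3$ or not, we also obtain
\begin{equation}\label{e-young}
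\omega(t)b^2\leq3\omega(t^3)b^2\leq3t^6+18M(b).
\end{equation}

The Orlicz space $\ell_M$ consists of the sequences $z$ with $\varrho(z):=\sum_iM(z_i)<\infty$, normed by $\|z\|:=\inf\{\lambda>0:\varrho(z/\lambda)\leq1\}$, see \cite{LT}. By \eqref{e-M}, finitely supported sequences are dense, and
\begin{equation}\label{e-norm}
\min\{\|z\|^2,\|z\|^3\}\leq\varrho(z)\leq\max\{\|z\|^2,\|z\|^3\},\qquad\tfrac13\|z\|_\infty\leq\|z\|\leq\|z\|_2.
\end{equation}
Moreover, $\sum_iz_i^6$ is bounded on bounded sets, since $t^6/M(t)$ is bounded on bounded intervals.

The following proof borrows two known devices. One is the insertion of a smooth function below an infimal convolution, as in \cite{Joh}. The other is the construction of a convex function from a martingale inequality, as in \cite{Pis} and, for d.c.\ functions, \cite{KKV}.

\begin{Theorem}\label{t-orlicz}
The space $\ell_M$ has the density property. It does not have cotype $2$, and hence is not isomorphic to a Hilbert space.
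\end{Theorem}
\begin{proof}
Let $(e_i)$ be the standard basis. Since $M(t)/t^2$ is bounded and tends to $0$ with $t$, we have $\E\varrho(k^{-1/2}\sum_{i\leq k}g_ie_i)\to0$ as $k\to\infty$. By \eqref{e-norm}, $\|\sum_{i\leq k}g_ie_i\|_{L_2(\ell_M)}=o(\sqrt k)$, so cotype $2$ fails.

We now verify the hypothesis of Lemma \ref{l-reduce}. Let $f:\ell_M\to[-1,1]$ be $L$-Lipschitz and $K$-monotone, and let $\epsilon>0$. Below, $C$ denotes constants depending only on $L$ and $\epsilon$, and
$$\Delta_dF(z):=\tfrac12\big(F(z+d)+F(z-d)\big)-F(z).$$

\step1{A kernel in twice as many variables.}
Let $Z$ be the same Orlicz space over two copies of $\mathbb N$, and put $Jy:=(y,-y)\in Z$. Then $\|(Jy)^+\|=\|y\|$, where positive parts are taken coordinatewise. Choose $n\geq2$ such that $L\|v\|\leq n\varrho(v)+\epsilon$ for all $v\in Z$, and define
$$\kappa(z):=\min\{n\varrho(z^+),2\}.$$
Call a triple $(u,v,c)\in Z\times Z\times\R_+$ \emph{valid} for a function $F$ if
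$$\tfrac12\big(F(z+u)+F(z+v)\big)\leq F(z)+c\qquad\text{for all }z\in Z.$$
We claim that the following triples are valid for $\kappa$:
\begin{enumerate}[label=(\alph*)]
\item $(u,u,C\|u\|)$ for all $u$, and $(-u,-u,0)$ for all $u\geq0$;
\item $(d,-d,C_0\|d\|^2)$ for all $d$, with a suitable constant $C_0$;
\item $\big(sd-s^2b,\ -sd-s^2b,\ \frac n2s^2\sum_i\omega(\tau_i)d_i^2+o(s^2)\big)$ as $s\to0$, whenever $d$ is finitely supported, $\tau_i>0$ and $b_i:=d_i^2/\tau_i$.
\end{enumerate}
Item (a) says that $\kappa$ is Lipschitz and nondecreasing. This holds because $\varrho$ is Lipschitz on bounded sets and $\kappa(z)=2$ when $\|z^+\|\geq1$.

For (b) and (c), the inequality is trivial where $\kappa(z)=2$. It therefore suffices to check it for $n\sum_i\varphi(z_i)$ at points with $\|z^+\|\leq1$, where $\varphi(t):=M(t^+)$. Note that $\varphi''(t)=\omega(t^+)$ is bounded and uniformly continuous.

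In (b), we may assume $0<\|d\|\leq1$, as $\kappa$ is bounded. The second difference is at most $\frac n2\sum_i\omega(z_i^++|d_i|)d_i^2$. By \eqref{e-young}, applied to $d_i/\|d\|$, this is at most $C\|d\|^2$.

In (c), Taylor's formula shows that the $i$-th coordinate contributes
$$ns^2d_i^2\big(\tfrac12\varphi''(z_i)-\varphi'(z_i)/\tau_i\big)+o(s^2),$$
uniformly in $z_i$. The bracket is nonpositive for $z_i\geq\tau_i$ by \eqref{e-M}, and is at most $\omega(\tau_i)/2$ otherwise. This proves the claim.

\step2{Definition of the approximation.}
Put $F(z):=\inf_y\{f(y)+\kappa(z-Jy)\}$. Validity passes to translates and to infima, so (a)--(c) are valid for $F$. Since $f$ is $K$-monotone, so are the triples $(-Jk,-Jk,0)$ with $k\in K$.

Let $\mathcal B$ be the class of functions $\psi:Z\to\R$ such that $\Delta_d\psi(z)\geq-C_0\|d\|^2$ for all $z,d$. For $x,y\in\ell_M$ and $z\in Z$, we have $\|x-y\|\leq\|(Jx-z)^+\|+\|(z-Jy)^+\|$. Together with the choice of $n$ and $|f|\leq1$, this gives
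$$f(x)-f(y)\leq\kappa(Jx-z)+\kappa(z-Jy)+2\epsilon.$$
Hence $z\mapsto f(x)-2\epsilon-\kappa(Jx-z)$ is a minorant of $F$, and it lies in $\mathcal B$ by (b). Let $g$ be the supremum of all minorants of $F$ in $\mathcal B$. Then $g\in\mathcal B$, $g$ is bounded, and
\begin{equation}\label{e-approx}
f-2\epsilon\leq g\circ J\leq f.
\end{equation}
Every triple that is valid for $F$ is valid for $g$. Indeed, $\frac12(g(\cdot+u)+g(\cdot+v))-c$ is then a minorant of $F$ in $\mathcal B$, and thus does not exceed $g$. In particular, $g\circ J$ is $K$-monotone, $g$ is Lipschitz and nondecreasing, and $|\Delta_dg|\leq C_0\|d\|^2$.

The last bound implies that $g$ has a Lipschitz derivative. To see this, note that $s\mapsto C_0\|d\|^2s^2\pm g(z+sd)$ are both convex. So the two-sided directional derivative $g'(z)d$ exists, and
$$|g(z+d)-g(z)-g'(z)d|\leq C_0\|d\|^2.$$
The second difference between $z+sd$ and $z+se$ is $O(s^2)$, which shows that $g'(z)$ is linear. Comparing the expansions of $g(z'+d)-g(z')$ at $z$ and at $z'$, with $\|d\|=\|z-z'\|$, gives $\|g'(z)-g'(z')\|\leq6C_0\|z-z'\|$.

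Write $\xi_i(z):=g'(z)e_i\geq0$. By \eqref{e-norm}, there is $C_1>0$ such that
\begin{equation}\label{e-xi}
\|\xi(z)\|_2\leq C_1,\qquad\|\xi(z)-\xi(z')\|_2\leq C_1\|z-z'\|.
\end{equation}

\step3{For all $z,d\in Z$,}
\begin{equation}\label{e-hess}
\Delta_dg(z)\leq C\sum_i\omega(\xi_i(z))d_i^2+C\varrho(d).
\end{equation}
Since $g$ is bounded and continuous, we may assume that $\|d\|\leq1$ and that $d$ is finitely supported. The validity of (c) and the continuity of $g'$ give
$$\limsup_{s\to0}\frac{\Delta_{sd}g(z)}{s^2}\leq\sum_i\Big(\frac{\xi_i(z)}{\tau_i}+\frac n2\omega(\tau_i)\Big)d_i^2.$$
Choose $\tau_i=\sqrt{\xi_i(z)}$, or let $\tau_i\to0$ if $\xi_i(z)=0$. For $0\leq t\leq C_1$, we have $\sqrt t\leq C\omega(\sqrt t)\leq2C\omega(t)$. So the right hand side is at most $C\sum_i\omega(\xi_i(z))d_i^2$.

This holds at every point. It therefore bounds, almost everywhere, the second derivative of the $C^{1,1}$ function $s\mapsto g(z+sd)$. Integration yields
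$$\Delta_dg(z)\leq C\sup_{|s|\leq1}\sum_i\omega(\xi_i(z+sd))d_i^2.$$
Now \eqref{e-hess} follows from the subadditivity of $\omega$, because \eqref{e-young}, \eqref{e-xi} and \eqref{e-norm} give
$$\sum_i\omega\big(|\xi_i(z+sd)-\xi_i(z)|\big)d_i^2\leq3C_1^6\|d\|^6+18\varrho(d)\leq C\varrho(d).$$

\step4{A martingale inequality.}
Let $z_0,\dots,z_l$ be a $Z$-valued martingale on a finite probability space. Put $d_k:=z_{k+1}-z_k$ and $A:=\E(1+\|z_l\|)^4$. We claim that
\begin{equation}\label{e-mart}
\E\sum_k\big(\Delta_{d_k}g(z_k)\big)^+\leq C_2A,
\end{equation}
with $C_2$ independent of the martingale.

Let $Q_i:=(\sum_kd_k(i)^2)^{1/2}$. For $t\geq0$, we have $M(t)\leq\int_2^3t^s\,ds\leq6(1+t)M(t)$. Apply Theorem \ref{t-classical}\,(v) to each coordinate, integrate over $s$ and sum over $i$. Using \eqref{e-norm} and the fact that $M(t)/t^2$ is nondecreasing, we get
\begin{equation}\label{e-square}
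\E\sum_k\varrho(d_k)\leq\E\varrho(Q)\leq CA.
\end{equation}

Next, let $\xi_i^*:=\max_k\xi_i(z_k)$. Fix $0<t\leq C_1$ and put $\eta:=t/(2C_1)$. Starting at time $0$, mark a time whenever the martingale is at distance at least $\eta$ from its position at the last marked time. Let $\nu$ be the number of marked times after $0$. The martingale sampled at these stopping times, and afterwards at $l$, also satisfies \eqref{e-square}. Hence $\eta^3\E\nu\leq CA$.

If $\xi_i^*\geq t$, then \eqref{e-xi} shows that $\xi_i\geq t/2$ at one of the $\nu+1$ marked positions. At each position, this happens for at most $4C_1^2/t^2$ indices. Therefore $\E\#\{i:\xi_i^*\geq t\}\leq CAt^{-5}$, and
$$\E\sum_i(\xi_i^*)^6=\int_0^{C_1}6t^5\,\E\#\{i:\xi_i^*\geq t\}\,dt\leq CA.$$
By \eqref{e-young},
$$\sum_k\sum_i\omega(\xi_i(z_k))d_k(i)^2\leq\sum_i\omega(\xi_i^*)Q_i^2\leq3\sum_i(\xi_i^*)^6+18\varrho(Q).$$
Together with \eqref{e-hess} and \eqref{e-square}, this proves \eqref{e-mart}.

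\step5{The function $g$ is d.c.}
Define
$$\Theta(z):=\inf\ \E\Big[C_2(1+\|z_l\|)^4-\sum_k\big(\Delta_{d_k}g(z_k)\big)^+\Big].$$
The infimum is taken over all finite martingales with $z_0=z$ in which, given the past, each increment takes two opposite values with equal probabilities. By \eqref{e-mart}, $0\leq\Theta(z)\leq C_2(1+\|z\|)^4$. Joining two such martingales that start at $z+d$ and $z-d$, we obtain
$$\Delta_d\Theta(z)\geq\big(\Delta_dg(z)\big)^+.$$
Thus $\Theta$ and $\Theta-g$ are midpoint convex. Being bounded on bounded sets, they are convex. Hence $g\circ J$ is a $K$-monotone d.c.\ function satisfying \eqref{e-approx}, and Lemma \ref{l-reduce} completes the proof.
\end{proof}

\section{Conclusions}\label{s-concl}

We have examined how far d.c.\ functions go towards generating all Lipschitz scalarizing functionals, when every ordering cone is admitted and convergence is uniform on bounded sets.

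\begin{itemize}
\item Differences of support functions approximate all positively homogeneous ones exactly in finite dimension. In every infinite dimensional Banach space, convex parts of subquadratic growth are insufficient for some cone.

\item Convex parts of quadratic growth suffice in Hilbert spaces. In $\ell_p$ and $L_p$ with $p\neq2$, no rate of growth suffices for a suitable cone. In particular, the approximation theorem of \cite{Cep} has no version that preserves every order.

\item A Banach space $X\neq\{0\}$ is isomorphic to a Hilbert space if and only if $\ell_2(X)$ has the density property. The passage to $\ell_2(X)$ is needed, since $\ell_M$ has the property while $\ell_2(\ell_M)$ does not.
\end{itemize}

Two questions are left open. We have no intrinsic description of all the spaces with the density property; for instance, we do not know whether they must have type $2$. In view of Remark \ref{r-normal}, it would also be of interest to decide whether approximation can fail for a normal cone in $L_p$, where $1<p<\infty$ and $p\neq2$.

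\end{document}
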